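# A short proof of MLE achievability in Gaussian tensor matching

Claude

*Autonomous unpublished manuscript*

Hu (2022) states that the MLE exactly recovers the hidden permutation between two correlated symmetric Gaussian tensors of order $m$ once $\rho^2\ge C_0\log n/n^{m-1}$. The proof there is for $m\le 3$, and higher orders are left as a conjecture. We give a short proof for every fixed $m\ge2$. The idea is to keep only a family of edges that is disjoint from its image under a wrong permutation. Such a family yields independent Gaussian differences, and any maximal one is large enough. The proof needs no enumeration of fixed edges, no concentration event and no cycle decomposition.

The whole proof is in Section 2, and it gives $C_0=37\,m!$. Sections 3 and 4 are a supplement that it does not use. They show, for fixed $m\ge 2$, that every $C_0>2\,m!$ works and that no $C_0<2\,m!$ does.

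## 1 Preliminaries

**Model.** Let $2\le m<n$ and $\rho\in(0,1)$. An *edge* is a multiset of $m$ vertices from $[n]$, and it is *simple* if its vertices are distinct. Write $E$ for the set of edges. A symmetric tensor has one free entry per edge, and a permutation $\pi$ of $[n]$ acts bijectively on edges by $e\mapsto\pi e$.

The pairs $(\mathcal A_e,\mathcal B'_e)$, $e\in E$, are independent and jointly Gaussian, with mean $0$, variance $1$ and correlation $\rho$. We observe $\mathcal A$ and $\mathcal B$, where $\mathcal B_e=\mathcal B'_{\pi^*e}$ for an unknown permutation $\pi^*$. This is the model $pHCWM_{n,m}(\pi^*,\rho)$ of Hu (2022).

**Estimator.** Hu's estimator $\hat\pi$ maximizes $\langle\mathcal A\times_1\Pi\times_2\cdots\times_m\Pi,\mathcal B\rangle$, where $\Pi$ is the matrix of $\pi$. After division by $m!$, this score is

$$
\mathcal L(\pi)=\sum_{e\in E}w_e\,\mathcal A_{\pi e}\mathcal B_e,\qquad w_e=\frac{\text{number of orderings of }e}{m!}.
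$$

We use only the following properties of the weights:

$$
0<w_e\le1,\qquad w_{\pi e}=w_e\ \text{ for all }\pi,\qquad w_e=1\ \text{ for simple }e. \tag{1}
$$

The exact likelihood counts each edge once, which corresponds to $w_e\equiv1$. This choice also satisfies (1), so our results cover both estimators. Ties count as errors.

When analyzing $\hat\pi$, we replace $\pi$ by $\pi\circ(\pi^*)^{-1}$ and so assume $\pi^*=\mathrm{id}$. Then $\mathcal B=\rho\mathcal A+\sqrt{1-\rho^2}\,\mathcal Z$, where the variables $\mathcal A_e,\mathcal Z_e$, $e\in E$, are independent $N(0,1)$.

## 2 Achievability for every order

**Theorem 1** (Achievability). *Let $2\le m<n$ and $(\mathcal A,\mathcal B)\sim pHCWM_{n,m}(\pi^*,\rho)$. If*

$$
\rho^2\binom{n-2}{m-1}\ge36\,m\log n, \tag{2}
$$

*then $\mathbb P(\hat\pi\ne\pi^*)\le2/n^2$. In particular, for fixed $m\ge2$, the condition $\rho^2\ge37\,m!\log n/n^{m-1}$ implies $\mathbb P(\hat\pi=\pi^*)\to1$.*

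*Proof of Theorem 1.* Fix a permutation $\pi$ that moves $d\ge2$ vertices, and put

$$
X_e=\mathcal A_{\pi e}-\mathcal A_e,\qquad v=\sum_e w_eX_e^2,\qquad \Delta=\mathcal L(\pi)-\mathcal L(\mathrm{id})=\sum_e w_eX_e\mathcal B_e .
$$

*Step 1: condition on $\mathcal A$.* Since $\sum_e w_e\mathcal A_{\pi e}^2=\sum_e w_e\mathcal A_e^2$, we have $\sum_e w_eX_e\mathcal A_e=-v/2$. Given $\mathcal A$, the variable $\Delta$ is therefore Gaussian with mean $-\rho v/2$ and variance $(1-\rho^2)\sum_e w_e^2X_e^2\le v$. By Markov's inequality,

$$
\mathbb P(\Delta\ge0)\le\mathbb E\exp(\rho\Delta/2)\le\mathbb E\exp(-\rho^2v/8).
$$

*Step 2: keep independent terms.* Let $F$ be a maximal family of simple edges with $F\cap\pi F=\emptyset$. The pairs $\{e,\pi e\}$, $e\in F$, are disjoint, so the $X_e$, $e\in F$, are independent $N(0,2)$. As $v\ge\sum_{e\in F}X_e^2$,

$$
\mathbb P(\Delta\ge0)\le\prod_{e\in F}\mathbb E\exp(-\rho^2X_e^2/8)=(1+\rho^2/2)^{-|F|/2}\le\exp(-\rho^2|F|/6). \tag{3}
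$$

The last inequality uses $\log(1+x)\ge2x/3$ on $[0,1/2]$.

*Step 3: $F$ is large.* There are exactly $d\binom{n-2}{m-1}$ pairs $(i,e)$ with $e$ simple, $i\in e$ and $\pi(i)\notin e$. In each pair, $\pi e\ne e$ because $\pi(i)\in\pi e$. Hence $e\in F\cup\pi F\cup\pi^{-1}F$, since otherwise we could add $e$ to $F$. An edge occurs in at most $m$ pairs, so

$$
3m|F|\ge d\binom{n-2}{m-1}.
$$

With (2) and (3), this gives $\mathbb P(\Delta\ge0)\le n^{-2d}$. At most $n^d$ permutations move exactly $d$ vertices, so

$$
\mathbb P(\hat\pi\ne\pi^*)\le\sum_{d\ge2}n^{-d}\le\frac2{n^2}.
$$

The final assertion follows from $\binom{n-2}{m-1}\sim n^{m-1}/(m-1)!$. $\square$

**Relation to earlier proofs.** Step 1 is the conditioning used by Ganassali (2020) for $m=2$ and by Hu (2022). Both then show that $v$ is near its mean for all $\pi$ at once, by way of the Hanson–Wright inequality. To estimate that mean, Hu enumerates, order by order, the edges whose vertices $\pi$ permutes among themselves. This enumeration is the obstacle for $m>3$. Steps 2 and 3 replace both the concentration argument and the enumeration.

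The closest precedent for Step 2 is Pananjady et al. (2016, Lemma 8). They split the squared distance between a Gaussian vector and a permuted copy into three chi-square variables. Here one such variable suffices, and maximality supplies it.

Two other routes to a bound like (3) are known for vectors and graphs. One computes a Laplace transform cycle by cycle (Dai et al., 2019; Wu et al., 2022). The other applies the Hanson–Wright inequality directly to $\Delta$ (Huang et al., 2026). Either could be paired with the double count in Step 3. They require a spectral computation or a concentration theorem for quadratic forms, whereas the proof above requires only two one-dimensional Gaussian integrals.

## 3 Supplement: the sharp constant

For $m=2$, the threshold constant $4$ is due to Ganassali (2020) and Wu et al. (2022). Both achievability proofs treat permutations near to and far from $\pi^*$ separately. We avoid the split by subtracting from $\mathcal L(\pi)$ the multiple of $\mathcal L(\mathrm{id})$ that centers it. This is in the spirit of the tangential bound in coding theory (Berlekamp, 1980). We know of no earlier proof of part (a) below for $m\ge3$.

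**Theorem 2** (Sharp constant). *Fix $m\ge2$ and $C>0$, and let $(\mathcal A,\mathcal B)\sim pHCWM_{n,m}(\pi^*,\rho)$ with $n\to\infty$.*

*(a) If $C>2\,m!$ and $\rho^2\ge C\log n/n^{m-1}$, then $\mathbb P(\hat\pi=\pi^*)\to1$.*

*(b) If $C<2\,m!$, $\rho^2\le C\log n/n^{m-1}$ and $\pi^*$ is uniformly random, then every estimator errs with probability at least $1-C/(2\,m!)-o(1)$.*

*Proof of Theorem 2.* (a) Let $T=\sum_e w_e$. Since $\binom nm\le T\le|E|=\binom{n+m-1}m$, we have $T\sim n^m/m!$. Fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2C>2\,m!$. The score $\mathcal L(\mathrm{id})$ has mean $\rho T$ and variance at most $2T$, and $\rho^2T\to\infty$. By Chebyshev's inequality, the event

$$
G=\{\mathcal L(\mathrm{id})\ge(1-\epsilon)\rho T\}
$$

has probability tending to $1$.

Fix $\pi$ moving $d\ge2$ vertices, and let

$$
\lambda=\frac1T\sum_{e:\,\pi e=e}w_e. \tag{4}
$$

Step 3 above exhibits a moved edge, so $\lambda<1$. Regard $\mathcal A$ and $\mathcal B$ as vectors in $\mathbb R^E$. Then $\mathcal L(\pi)-\lambda\mathcal L(\mathrm{id})=\langle Q\mathcal A,\mathcal B\rangle$, where $(Q\mathcal A)_e=w_e(\mathcal A_{\pi e}-\lambda\mathcal A_e)$. The matrix $Q$ is nonzero, with $\operatorname{tr}Q=0$ and $\|Q\|_{\rm op}\le2$. Summing over fixed and moved edges and using $w_e^2\le w_e$, we get

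$$
\|Q\|_F^2\le\lambda T(1-\lambda)^2+(1-\lambda)T(1+\lambda^2)=(1-\lambda^2)T .
$$

If $G$ holds and $\mathcal L(\pi)\ge\mathcal L(\mathrm{id})$, then $\langle Q\mathcal A,\mathcal B\rangle\ge u:=(1-\lambda)(1-\epsilon)\rho T$. We apply Proposition 2 below, whose denominator is at most

$$
2(1+\rho^2)(1-\lambda^2)T+8u\le2(1+5\rho)(1-\lambda^2)T.
$$

This yields

$$
\mathbb P\big(G,\ \mathcal L(\pi)\ge\mathcal L(\mathrm{id})\big)\le\exp\left(-\frac{(1-\epsilon)^2\rho^2T}{2(1+5\rho)}\cdot\frac{1-\lambda}{1+\lambda}\right). \tag{5}
$$

The function $\rho^2/(1+5\rho)$ is increasing, so it is at least $(1-o(1))\,C\log n/n^{m-1}$. By Proposition 1 below and the choice of $\epsilon$, there is a $\delta>0$ such that the right side of (5) is at most $n^{-(1+\delta)d}$ for all large $n$, uniformly in $\pi$. Hence

$$
\mathbb P(\hat\pi\ne\pi^*)\le\mathbb P(G^c)+\sum_{d\ge2}n^{-\delta d}\to0 .
$$

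(b) We use the standard information bound, as in Wu et al. (2022, Remark 1). The tensor $\mathcal A$ is independent of $\pi^*$. Each $\mathcal B_e$ has variance $1$, and given $(\mathcal A,\pi^*)$ the $\mathcal B_e$ are independent Gaussians of variance $1-\rho^2$. With $h$ denoting differential entropy,

$$
I(\pi^*;\mathcal A,\mathcal B)=h(\mathcal B\mid\mathcal A)-h(\mathcal B\mid\mathcal A,\pi^*)\le\frac{|E|}2\log\frac1{1-\rho^2}\le\Big(\frac C{2\,m!}+o(1)\Big)n\log n .
$$

By Fano's inequality, the error probability is at least $1-\big(I(\pi^*;\mathcal A,\mathcal B)+\log2\big)/\log n!$. The claim follows from $\log n!\sim n\log n$. $\square$

## 4 Propositions for the supplement

**Proposition 1** (Weight of the fixed edges). *Fix $m\ge2$. If $\pi$ moves $d\ge 2$ vertices and $\lambda$ is defined by (4), then, uniformly in $\pi$ as $n\to\infty$,*

$$
\frac{1-\lambda}{1+\lambda}\ge(1-o(1))\,\frac dn .
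$$

*Proof of Proposition 1.* Put $x=d/n$ and $c=n(n-m)^{m-1}/(m!\,T)$. Then $c\le1$, since $T\ge\binom nm$, and $c\to1$. Consider two disjoint classes of ordered $m$-tuples $\boldsymbol\omega$ of distinct vertices.

1. The vertex $\omega_1$ is moved, and $\pi(\omega_1)$ does not occur in $\boldsymbol\omega$. There are at least $d(n-m)^{m-1}$ such tuples.
2. The vertex $\omega_1$ is fixed, $\omega_2$ is moved, and $\pi(\omega_2)$ does not occur in $\boldsymbol\omega$. There are at least $(n-d)\,d\,(n-m)^{m-2}$ such tuples.

Together they contain at least $x(2-x)\,n(n-m)^{m-1}$ tuples. Each tuple is one of the $m!$ orderings of a moved simple edge, and such an edge has weight $1$. Hence $1-\lambda\ge cx(2-x)$.

In particular, $1+\lambda\le2-cx\le(2-c)(2-x)$. Dividing the two bounds gives $(1-\lambda)/(1+\lambda)\ge cx/(2-c)$. $\square$

The next bound is the usual Bernstein inequality for Gaussian quadratic forms (Boucheron et al., 2013, Example 2.12). We include its proof.

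**Proposition 2** (Tail of a centered score). *Let $\mathcal B=\rho\mathcal A+\sqrt{1-\rho^2}\,\mathcal Z$ as in Section 1, and let $Q\in\mathbb R^{E\times E}$ be nonzero with trace $0$. For every $u>0$,*

$$
\mathbb P\big(\langle Q\mathcal A,\mathcal B\rangle\ge u\big)\le\exp\left(-\frac{u^2}{2(1+\rho^2)\|Q\|_F^2+4\|Q\|_{\rm op}\,u}\right).
$$

*Proof of Proposition 2.* Put $V=(1+\rho^2)\|Q\|_F^2$ and $b=2\|Q\|_{\rm op}$. The variable $Y=\langle Q\mathcal A,\mathcal B\rangle$ is a quadratic form in the standard Gaussian vector $g=(\mathcal A,\mathcal Z)$. Let $k_j$ be the eigenvalues of its symmetric matrix. Then

$$
\sum_jk_j=\mathbb EY=\rho\operatorname{tr}Q=0,\qquad 2\sum_jk_j^2=\operatorname{Var}Y=\|Q\|_F^2+\rho^2\operatorname{tr}(Q^2)\le V .
$$

Also $2|k_j|\le b$, because $\|\mathcal A\|\le\|g\|$ and $\|\mathcal B\|\le\|g\|$. For $|y|<1$ we have $-\log(1-y)-y\le y^2/\big(2(1-|y|)\big)$. So, for $0<t<1/b$,

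$$
\log\mathbb E\exp(tY)=\frac12\sum_j\big(-\log(1-2tk_j)-2tk_j\big)\le\frac{t^2V}{2(1-bt)} .
$$

Markov's inequality with $t=u/(V+bu)$ gives the claim. $\square$
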